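\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title[The topology of the ordinary control]
{On the topology of the ordinary control in $\mathcal L^1$ limit solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Limit solutions of an impulsive control system are limits of classical
trajectories along which the impulsive input $u$ is approximated, while the
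ordinary control $v$, acting in the drift, is kept fixed. Motta and Sartori
allowed $v$ to be approximated in $L^1$, and proved that this adds no solution
under suitable bounds on the variation of the inputs. We determine which
equivalences of this kind hold for all systems when no bound is imposed.
A way of approximating $v$ is described by a decreasing sequence of sets of
controls. Two such sequences give the same solutions for all systems with drift
affine in $v$ if and only if their weak closures generate the same filter.
For general drifts the same is true with $L^1$ closures. The proof rests on a
family of systems, linear in the state, of fixed dimension and depending on
finitely many frequencies, in which the infimum over $u$ of a fixed convex cost
is an arbitrary weakly upper semicontinuous function of $v$ with values in
$[0,1]$. As a consequence, for convex control sets, weak and $L^1$ approximation
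are equivalent for all affine drifts exactly at bang-bang controls. We also give
a Mayer problem whose minimum is $\sigma$ when $v$ is approximated in
$C^{0,\sigma}$, for every $\sigma\in[0,1]$, and a problem with convex quadratic
cost and convergent minimizing trajectories which has no minimum among extended
limit solutions.
\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the impulsive control system
\begin{equation}\label{E}
\dot x=g_0(x,u,v)+\sum_{i=1}^m g_i(x,u)\,\dot u_i\quad\text{a.e. in }[0,1],
\qquad (x,u)(0)=(\bar x_0,\bar u_0),
\end{equation}
where $x\in\R^n$ and the controls $u$, $v$ range in compact sets
$U\subset\R^m$, $V\subset\R^l$. Classical solutions require $u$ to be
absolutely continuous. For $u$ of bounded variation one has the graph
completions of \cite{BR}. For merely integrable $u$, Aronna and Rampazzo
\cite{AR} defined {\it limit solutions} as limits of classical trajectories
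driven by controls $(u_k,v)$ with $u_k\to u$.

Motta and Sartori \cite{MS} found a minimizing sequence whose limit is not of
this form. They therefore introduced {\it extended limit solutions}, for which
the approximating controls are $(u_k,v_k)$ with $v_k\to v$ in $L^1$. By
\cite[Thm.~4.3]{MS} the two notions agree if the $u_k$ have equibounded
variation. They also agree in the BV$_{loc}$ class of \cite{MSuv}, where the
variation is equibounded on each $[0,t]$, $t<1$, and a uniformity condition
holds at the final time. In general they differ, and \cite[Example~2]{MS} has
three distinct infima over regular, limit and extended limit solutions.
Infimum gaps have been studied for limit solutions in \cite{AMR}, and for graph
completions in, among others, \cite{MRV,MPR}. To our knowledge, the dependence
of the solutions themselves on the topology chosen for $v$ has not been
examined beyond \cite{MS}.

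There are reasons to try other topologies. The weak one offers compactness,
which existence proofs need, while the uniform and H\"older ones describe small
actuator errors. One may hope that the equivalence theorem of \cite{MS}
survives in part without variation bounds: that once $v$ is allowed to move,
the way in which it moves is immaterial, at least for simple dynamics. We show
that only the trivial equivalences survive.

Our main construction is Theorem \ref{Tuniv}. It provides systems which are
linear in $x$ and affine in $v$, have $m=2$, have a dimension depending only on
$l$, and differ from one another only by $l+3$ real parameters. For a fixed
convex function $\Psi$, {\it every} weakly upper semicontinuous functional of
$v$ with values in $[0,1]$ equals
$$
v\mapsto\inf_u\Psi(x(1))
$$
for some choice of the parameters. Weak upper semicontinuity is necessary for
any system affine in $v$, so it is the only restriction.

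From this we obtain a complete comparison of the notions of solution in which
$v_k$ is required to lie in $N_k$, where $N_1\supset N_2\supset\cdots$ are
arbitrary nonempty sets of controls. The solutions defined by $(N_k)$ are among
those defined by $(M_k)$, for all systems affine in $v$, if and only if the
weak closure of each $M_j$ contains some $N_k$ (Theorem \ref{Tcomp}). For
general drifts the criterion is the same with $L^1$ closures (Theorem
\ref{Tgen}). In particular:
\begin{itemize}
\item if $V$ is not a singleton, then at every control $v$ limit and extended
limit solutions differ for some system linear in $x$;
\item if $V$ is convex, weak convergence can replace $L^1$ convergence at $v$,
for all systems affine in $v$, exactly when $v$ is bang-bang;
\item a single Mayer problem has a continuum of different minima, one for each
H\"older topology.
\end{itemize}
If smooth nonlinear data are allowed, the separations of Theorem \ref{Tcomp}
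occur with inputs whose variation tends to zero on every $[0,t]$, $t<1$
(Theorem \ref{Tloc}). Independently of these results, Example \ref{Ex1} shows
that extended limit solutions may fail to contain the limit of a minimizing
sequence, even when the problem is linear-convex in $v$.

Several ingredients are borrowed. Contracting some coordinates and amplifying
others by small loops of $u$ is the mechanism of \cite[Example~1]{MS}. The use
of Diophantine approximation to obtain wild behavior from simple differential
equations goes back to Vijayaraghavan \cite{Vi}, and data are stored in real
parameters in the universal equations of Boshernitzan \cite{Bo} and of Bournez
and Pouly \cite{BP}. Those equations approximate a continuous function of one
real variable, whereas we need to represent exactly a discontinuous functional
of a control. The linearization by monomials is classical, see \cite{Kr}.

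Notation and hypotheses close this section. Section \ref{Sex} contains the
example, and Section \ref{Sprel} the definitions and three lemmas. The
universal family is built in Section \ref{Suniv} and applied in Section
\ref{Scomp}. Section \ref{Sfur} treats general drifts and locally bounded
variation.

\subsection{Notation}
The time interval is normalized to $[0,1]$. We write $\mathcal L^1$ for
integrable functions defined at every point, and $\cV:=L^1([0,1],V)$. For
$v,w\in\cV$ we set
$$
y_v(t):=\int_0^t v(\tau)\,d\tau,\qquad d(v,w):=\max_{[0,1]}|y_v-y_w|,\qquad
L:=\max_{a\in V}|a|.
$$
Since $V$ is bounded, $d$ is a separable metric inducing the weak $L^1$
topology on $\cV$. Closures are taken in $\cV$. For $\sigma\in[0,1]$,
$[w]_\sigma$ is the essential supremum of $|w(t)-w(t')|/|t-t'|^\sigma$. An input
$u$ is {\it regular} if it is absolutely continuous, $U$-valued and
$u(0)=\bar u_0$. In this case $x[u,v]$ is the Carath\'eodory solution of
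\eqref{E}, called a regular trajectory.

\subsection{Assumptions}
All systems satisfy the hypotheses of \cite{MS}:
\begin{itemize}
\item[{\bf (H0)}] {\it $U$ and $V$ are compact, and any two points of $U$ are
joined in $U$ by a path of length at most a fixed multiple of their distance.
The fields $g_0,\dots,g_m$ are continuous, locally Lipschitz in $(x,u)$
uniformly in $v$, and have at most linear growth.}
\end{itemize}
When explicitly stated we also assume:
\begin{itemize}
\item[{\bf (HA)}] {\it $g_0(x,u,v)=f_0(x,u)+\sum_{i=1}^l v_if_i(x,u)$, with
$f_0,\dots,f_l$ locally Lipschitz.}
\end{itemize}
In all our constructions $U=[-1,1]^2$ and $\bar u_0=0$.

\section{An example}\label{Sex}
A minimum may fail to exist simply because $u$ chatters. This is not the cause
in the following problem, where $x$ and $u$ converge along every minimizing
sequence, the dynamics is affine in $v$ and the cost is uniformly convex in $v$.

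\begin{example}\label{Ex1}
Let $V=[-1,1]$ and consider
$$
\dot x_1=v,\qquad \dot x_2=u_1v+x_2u_1\dot u_2,\qquad
\dot x_3=u_1^2+2x_3u_1\dot u_2,\qquad x(0)=0,
$$
with the cost
$$
J(x,u,v):=\int_0^1\big(|x|^2+|u|^2+v^2\big)\,dt
+\big(x_2(1)-\tfrac32\big)^2+x_3(1)^2 .
$$
Setting $\Delta:=\int_0^1v^2\,dt-2x_2(1)+x_3(1)$, we have
\begin{equation}\label{Jid}
J=\tfrac74+\int_0^1\big(|x|^2+|u|^2\big)dt+\big(x_2(1)-\tfrac12\big)^2
+\big(x_3(1)-\tfrac12\big)^2+\Delta .
\end{equation}
For regular $u$ put $\beta(t):=\int_0^tu_1\dot u_2\,d\tau$. Variation of
constants gives
$$
\Delta=\int_0^1\big(v(t)-e^{\beta(1)-\beta(t)}u_1(t)\big)^2dt\ge0,
$$
so that $J\ge7/4$.

This bound is the infimum. Let $t_k:=1-1/k$. On $[0,t_k]$ take
$v_k(t):=\sin(2\pi kt)$ and $u_k:=(v_k/k,0)$, so that the state at time $t_k$ is
$(0,t_k/(2k),t_k/(2k^2))$. On $[t_k,1]$ take $v_k:=0$, and let $u_k$ run
counterclockwise finitely many times around a rectangle $[0,1/k]\times[0,h]$,
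$h\le1/k$, enclosing a total area $\log k$. Then $\beta$ increases from $0$ to
$\log k$, the final value of $x_2$ is $t_k/2$, and that of $x_3$ lies in
$[t_k/2,t_k/2+1/k]$. Hence $J\to7/4$, $u_k\to0$ uniformly, and the trajectories
converge boundedly and at every point to
$$
x^*(t):=0\quad(t<1),\qquad x^*(1):=(0,\tfrac12,\tfrac12).
$$
By \eqref{Jid}, along {\it any} regular minimizing sequence $(x,u)$ tends to
$(x^*,0)$ in $L^2$, $x(1)$ tends to $x^*(1)$, and $v$ tends to $0$ weakly.

The relations $\Delta\ge0$ and $x_1=y_v$ pass to extended limit solutions
(Definition \ref{Dls} below), so the infimum over this class is $7/4$ too. By
\eqref{Jid} a minimizer would have $x_1=0$, hence $v=0$, and
$x_2(1)=x_3(1)=1/2$. Then $\Delta=-1/2$, which is impossible. Thus {\it there
is no minimum among extended limit solutions}. If weak convergence of $v_k$ is
accepted instead, $x^*$ becomes a solution, but $J(x^*,0,0)=5/4$ and the value
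of the problem is changed.
\end{example}

\section{Definitions and preliminary results}\label{Sprel}

\begin{definition}\label{Dls}
A {\it scheme} is a sequence $\cN=(N_k)$ of nonempty subsets of $\cV$ with
$N_{k+1}\subset N_k$. Let $u\in\mathcal L^1([0,1],U)$, $u(0)=\bar u_0$. A map
$x\in\mathcal L^1([0,1],\R^n)$ is an {\it $\cN$-limit solution} for $u$ if, for
each $\tau\in[0,1]$, there are regular inputs $u_k$ and controls $v_k\in N_k$
such that the $x_k:=x[u_k,v_k]$ are equibounded and
$$
|(x_k,u_k)(\tau)-(x,u)(\tau)|+\|(x_k,u_k)-(x,u)\|_{L^1}\to0 .
$$
It is {\it simple} if one sequence serves for all $\tau$, and {\it BVS} if, in
addition, the $u_k$ have equibounded variation.
\end{definition}

The following schemes are attached to a control $v\in\cV$:
$$
\begin{array}{ll}
\text{frozen:}& N_k=\{v\},\\[.5ex]
C^{0,\sigma}\text{:}& N_k=\{w\in\cV:\ \|w-v\|_{L^\infty}+[w-v]_\sigma\le1/k\},\\[.5ex]
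\text{strong:}& N_k=\{w\in\cV:\ \|w-v\|_{L^1}\le1/k\},\\[.5ex]
\text{weak:}& N_k=\{w\in\cV:\ d(w,v)\le1/k\}.
\end{array}
$$
The frozen scheme gives the limit solutions of \cite{AR} for $(u,v)$. Passing
to subsequences, one sees that the strong scheme gives the extended limit
solutions of \cite[Def.~4.1]{MS}. In the other two cases we speak of
$C^{0,\sigma}$ and weak limit solutions. All these sets $N_k$ are weakly closed
in $\cV$, being traces of closed convex subsets of $L^1$.

Our first lemma is a variant of the Gronwall estimate used in \cite{MS}.

\begin{lemma}\label{Lgr}
Assume {\rm (HA)}. For every $K$ there is $C_K$ such that
$$\max_{[0,1]}|x[u,v]-x[u,w]|\le C_K\,d(v,w)$$
for all $v,w\in\cV$ and all regular $u$ with $\Var(u)\le K$.
\end{lemma}
\begin{proof}
By the growth condition, $x:=x[u,v]$ and $\hat x:=x[u,w]$ have supremum and
variation bounded in terms of $K$. The same holds for the absolutely continuous
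maps $h_i:=f_i(x,u)$, so integration by parts gives
$|\int_0^t\sum_i(v_i-w_i)h_i\,d\tau|\le C\,d(v,w)$. Therefore
$$
|x(t)-\hat x(t)|\le C\,d(v,w)+C\int_0^t|x-\hat x|\,(1+|\dot u|)\,d\tau,
$$
with $C$ depending only on $K$ and the system. Gronwall's Lemma concludes.
\end{proof}

Thus, under (HA), the four schemes above have the same BVS solutions. Moreover,
for continuous $\Psi$ the functional $v\mapsto\inf_u\Psi(x[u,v](1))$ is an
infimum of weakly continuous functionals, hence weakly upper semicontinuous.

The second lemma is the standard generation of brackets by small loops.

\begin{lemma}\label{Larea}
Let $(s,\beta):[0,1]\to\R^2$ be continuous and vanish at $0$, and let
$0<\eps\le1$. Then $(s,\beta)$ is a uniform limit of maps
\begin{equation}\label{areas}
t\mapsto\Big(\int_0^tu_1\dot u_2\,d\tau,\ \int_0^tu_1^2\dot u_2\,d\tau\Big)
\end{equation}
with $u:[0,1]\to[-\eps,\eps]^2$ Lipschitz and $u(0)=0$.
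\end{lemma}
\begin{proof}
Along the loop $0\to(a,0)\to(a,h)\to(0,h)\to0$ the map \eqref{areas} moves on a
segment, by $h(a,a^2)$. The vectors $(\pm\eps,\eps^2)$ form a basis, so two
loops with $a=\pm\eps$ and $|h|\le C_\eps|b|$ produce any given increment $b$.
Reproduce in this way the increments of $(s,\beta)$ on finer and finer
partitions.
\end{proof}

The third lemma stores a sequence of points in finitely many frequencies. Let
$\omega=[0;a_1,a_2,\dots]$ be the continued fraction with convergents $h_j/q_j$
determined by $a_1=2$ and $a_{j+1}=q_j^2$ for $j\ge1$. Thus
$$
q_0=1,\quad q_1=2,\quad q_2=9,\quad q_3=731,\qquad q_{j+1}=q_j^3+q_{j-1}.
$$
For $s\in\R$ and $\theta\in\R^\nu$ set
\begin{align*}
\Pi(s)&:=e^{10-s}+s^8\sin^2(\pi s)+\big(s^6\sin^2(\pi\omega s)-\pi^2\big)^2,\\
P_\theta(s)&:=\big(s\sin(\theta_1s),\dots,s\sin(\theta_\nu s)\big).
\end{align*}
The function $\Pi$ marks the values of $s$ at which $P_\theta$ is to be read.

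\begin{lemma}\label{Lcode}
Given points $p_i\in\R^\nu$ and tolerances $\eta_i>0$, $i\ge1$, there is
$\theta\in[0,1]^\nu$ such that:
\begin{itemize}
\item[(a)] for each $i$ there is $s$ with $\Pi(s)\le\eta_i$ and
$|P_\theta(s)-p_i|\le\eta_i$;
\item[(b)] if $\Pi(s)\le1$, then either $|P_\theta(s)-p_i|\le\eta_i$ for some
$i$, or all the coordinates of $P_\theta(s)$ are at least $2$.
\end{itemize}
\end{lemma}
\begin{proof}
We use two classical facts \cite{Kh}: the inequalities
$(q_{j+1}+q_j)^{-1}<|q_j\omega-h_j|<q_{j+1}^{-1}$, and Legendre's theorem that
$h/q$ is a convergent whenever $|\omega-h/q|<1/(2q^2)$. By the first, the
numbers $\Delta_j:=q_j^3|q_j\omega-h_j|$ exceed $1/3$ for all $j\ge0$ and tend
to $1$. Hence $\Pi(q_j)\to0$.

We claim that
\begin{equation}\label{flag}
\Pi(s)\le1\quad\Longrightarrow\quad|s-q_j|\le q_j^{-4}\ \text{ for some }j\ge3 .
\end{equation}
Indeed $s\ge10$. Since $|\sin\pi a|\ge2\operatorname{dist}(a,\mathbb Z)$, there
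are integers $q\ge10$ and $h$ with
$$
|s-q|\le\tfrac12s^{-4}\le q^{-4},\qquad
|\omega s-h|\le\tfrac12\sqrt{\pi^2+1}\,s^{-3}\le1.65\,s^{-3}.
$$
It follows that $|q\omega-h|\le2q^{-3}$. By Legendre's theorem
$(h,q)=\mu(h_j,q_j)$ for some $j$ and some integer $\mu\ge1$. Then
$\mu^4/3<\mu^4\Delta_j=q^3|q\omega-h|\le2$, so $\mu=1$. This proves
\eqref{flag}.

Choose $3\le j_1<j_2<\cdots$ so that, for $j=j_i$, one has $|p_i|\le q_j$,
$\Pi(q_j)\le\eta_i$ and $14\sqrt\nu/q_j\le\eta_i$. Put $b_j:=p_i$ if $j=j_i$,
and $b_j:=(3,\dots,3)$ for all other $j\ge3$. We construct $\theta$ one
coordinate at a time, omitting the index of the coordinate. Starting from
$\theta^{(2)}:=0$, choose
$$
\theta^{(j)}\in[\theta^{(j-1)},\theta^{(j-1)}+2\pi/q_j]\quad\text{with}\quad
q_j\sin(\theta^{(j)}q_j)=b_j .
$$
The limit $\theta$ satisfies $0\le\theta-\theta^{(j)}\le4\pi q_j^{-3}$ for
$j\ge2$, and so lies in $[0,1]$. If $j\ge3$ and $|s-q_j|\le q_j^{-4}$, then
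$$
|s\sin(\theta s)-b_j|\le(1+q_j)q_j^{-4}+4\pi/q_j\le14/q_j .
$$
Now (a) holds with $s=q_{j_i}$, and (b) follows from \eqref{flag}.
\end{proof}

\section{A universal family of systems}\label{Suniv}
We consider systems of the form
\begin{equation}\label{Lin}
\dot x=\Big(A_0+\sum_{i=1}^lv_iA_i\Big)x+\big(u_1B_\theta+u_1^2C\big)x\,\dot u_2,
\qquad (x,u)(0)=(\bar x_0,0),
\end{equation}
which satisfy (H0) and (HA). We denote the last two coordinates of $x$ by
$z=(z_1,z_2)$, write $x=(\xi,z)$, and set
$$
\Psi(x):=|z_1|+|z_2-1| .
$$

\begin{theorem}\label{Tuniv}
For every $l$ there are an integer $n$, a point $\bar x_0\in\R^n$ and
$n\times n$ matrices $A_0,\dots,A_l$, $C$, $B_\theta$, the last depending
affinely on $\theta\in[0,1]^{l+3}$, with the following property. Let
$V\subset\R^l$ be compact and let $F:\cV\to[0,1]$ be weakly upper
semicontinuous. Then there is $\theta$ such that, for every $v\in\cV$:
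\begin{itemize}
\item[(i)] $\Psi(x[u,v](1))\ge F(v)$ for every regular $u$;
\item[(ii)] for every $\eps\in\,]0,1/2[$ there is a regular $u$ such that
$x:=x[u,v]$ satisfies
$$
\max_{[0,1]}|u|\le\eps,\quad \max_{[0,1]}|x|\le R,\quad
\max_{[\eps,1-\eps]}|x|\le\eps,\quad |x(1)-(0,F(v),1)|\le\eps,
$$
where $R$ depends only on $V$.
\end{itemize}
In particular, $\inf_u\Psi(x[u,v](1))=F(v)$ for every $v\in\cV$.
\end{theorem}

We first represent $F$ as the infimum of an iterated integral over a free
scalar function $s(\cdot)$. Take $\nu=l+3$. Given $v\in\cV$ and a bounded
measurable $s:[0,1]\to\R$, write
$$
P_\theta(s(t))=:\big(\kappa(t),\rho(t),\Gamma(t)\big)\in\R\times\R\times\R^{1+l},
\qquad \gamma_v(t):=(t,y_v(t)),
$$
and define
\begin{align*}
D(t)&:=\Pi(s(t))+|\Gamma(t)-\gamma_v(t)|^2,\\
G(t)&:=\int_0^t\!\!\int_0^t\big(\kappa(\tau)-\kappa(\tau')\big)^2d\tau\,d\tau'
+\int_0^t(1+\kappa^2)D\,d\tau+(1-t)\Big(1+\int_0^t\kappa^2d\tau\Big),\\
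E(t)&:=\int_0^t\rho^2\,d\tau+4G(t).
\end{align*}
The frequencies will store a list of tubes, each with a label $\kappa$ and a
price $\rho^2$. The penalty $G(t)$ can be small only if the label is nearly
constant, the graph of $y_v$ stays near the corresponding tube, and $t$ is close
to $1$. Larger labels enforce these conditions more accurately.

\begin{proposition}\label{PE}
If $F:\cV\to[0,1]$ is weakly upper semicontinuous, there is
$\theta\in[0,1]^{l+3}$ such that, for every $v\in\cV$:
\begin{itemize}
\item[(a)] $E(t)\ge F(v)$ for all bounded measurable $s$ and all $t\in[0,1]$;
\item[(b)] for every $\eps>0$ there is a Lipschitz $s$, vanishing near $0$,
with $E(1)<F(v)+\eps$.
\end{itemize}
\end{proposition}
\begin{proof}
{\sc Step 1: choice of $\theta$.} Fix a countable $d$-dense subset of $\cV$.
Call {\it test} a triple $(w,r,c)$, with $w$ in this subset and $r,c$ positive
rationals, such that
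\begin{equation}\label{test}
d(v,w)\le2r\quad\Longrightarrow\quad F(v)\le c .
\end{equation}
By upper semicontinuity, for all $v\in\cV$ and $\eps>0$ there is a test with
\begin{equation}\label{good}
d(v,w)\le r,\qquad c<F(v)+\eps .
\end{equation}
List the tests as $(w_k,r_k,c_k)$, $k\ge1$, each one occurring infinitely often,
and set
$$
\cT_k:=\{(t,y)\in[0,1]\times\R^l:\ |y-y_{w_k}(t)|\le r_k\},\qquad
\rho_k:=\sqrt{c_k}+1/k .
$$
Choose $\kappa_1\ge10$ and $\kappa_{k+1}\ge4\kappa_k$ so large that, with
$\eps_k:=\kappa_k^{-3}<\rho_k$,
\begin{equation}\label{large}
\frac{2(1+L)}{\sqrt{\kappa_k}}+\frac{4L}{\kappa_k}\le r_k,\qquad
\Big(1-\frac2{\kappa_k}\Big)(\rho_k-\eps_k)^2\ge c_k .
\end{equation}
Let $\Lambda_k\subset\cT_k$ be a finite $\eps_k$-net of $\cT_k$. We obtain
$\theta$ by applying Lemma \ref{Lcode} to the points $(\kappa_k,\rho_k,\lambda)$,
$k\ge1$, $\lambda\in\Lambda_k$, with respective tolerances $\eps_k$.

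We say that a time $\tau$ has {\it type $k$} if
$|P_\theta(s(\tau))-(\kappa_k,\rho_k,\lambda)|\le\eps_k$ for some
$\lambda\in\Lambda_k$. Every $\tau$ with $D(\tau)<1$ has a type. Indeed, in the
second alternative of Lemma \ref{Lcode}(b) the first coordinate of
$\Gamma(\tau)-\gamma_v(\tau)$ would be at least $1$.

\smallskip
{\sc Step 2: proof of (a).} Suppose that $E(t)<F(v)$. Then $G(t)<1/4$, and in
particular $t>3/4$. Averaging the first two terms of $G$, we find
$\tau_0\in[0,t]$ with
$$
\int_0^t\big(\kappa(\tau)-\kappa(\tau_0)\big)^2d\tau
+\big(1+\kappa(\tau_0)^2\big)D(\tau_0)<\tfrac13 .
$$
So $\tau_0$ has a type $k$. Put $K:=\kappa_k$ and
$$
J_0:=\{\tau\in[0,t]:|\kappa(\tau)-\kappa(\tau_0)|\le K/4\},\qquad
J_1:=\{\tau\in J_0:D(\tau)\le1/K\}.
$$
By Chebyshev's inequality $|[0,t]\setminus J_0|\le6/K^2$, whence $|J_0|\ge1/2$.
On $J_0$ we have $|\kappa-K|\le K/2$. The third and the second term of $G$ now
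give, respectively, $1-t\le2/K^2$ and $|J_0\setminus J_1|\le1/K$. Therefore
\begin{equation}\label{meas}
|[0,1]\setminus J_1|\le8/K^2+1/K\le2/K .
\end{equation}

Each $\tau\in J_1$ has a type $k'$, and $|\kappa_{k'}-K|\le K/2+1$. Since
distinct labels differ by a factor at least $4$, we get $k'=k$. Hence
$\gamma_v(\tau)$ lies within $K^{-1/2}+\eps_k\le2K^{-1/2}$ of $\cT_k$, and
$$
|y_v(\tau)-y_{w_k}(\tau)|\le r_k+2(1+L)K^{-1/2}\qquad(\tau\in J_1).
$$
By \eqref{meas} every point of $[0,1]$ is at distance at most $2/K$ from $J_1$,
and $y_v-y_{w_k}$ is $2L$-Lipschitz. So \eqref{large} yields $d(v,w_k)\le2r_k$,
and $F(v)\le c_k$ by \eqref{test}. But then
$$
E(t)\ge\int_{J_1}\rho^2\,d\tau\ge(1-2/K)(\rho_k-\eps_k)^2\ge c_k\ge F(v),
$$
a contradiction.

\smallskip
{\sc Step 3: proof of (b).} Take a test satisfying \eqref{good}, and let $k$ be
one of its indices. The curve $\gamma_v$ lies in $\cT_k$, so it is uniformly
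within $2\eps_k$ of a step function with values in $\Lambda_k$. By Lemma
\ref{Lcode}(a) there is a step function $s$ for which, at all times,
$$
\Pi(s)\le\eps_k,\quad|\kappa-\kappa_k|\le\eps_k,\quad|\rho-\rho_k|\le\eps_k,
\quad|\Gamma-\gamma_v|\le3\eps_k .
$$
Then $D\le2\eps_k$ and
$$
E(1)\le(\rho_k+\eps_k)^2+16\eps_k^2+8\eps_k\big(1+(\kappa_k+1)^2\big).
$$
The right-hand side tends to $c<F(v)+\eps$ as $k\to\infty$ along the indices of
the test. Fix such a large $k$. The step function $s$ is a bounded a.e.\ limit
of Lipschitz functions vanishing near $0$, and dominated convergence concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tuniv}]
{\sc Step 1: the matrices.} Let $s$ be absolutely continuous with $s(0)=0$.
Assign weight $1$ to the variables
$$
t,\quad (y_v)_1,\dots,(y_v)_l,\quad s,\quad e^{-s},\quad
\cos(\alpha s),\ \sin(\alpha s)\quad
(\alpha=\pi,\pi\omega,\theta_1,\dots,\theta_{l+3}),
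$$
and weight $20$ to
$$
I_1:=\int_0^t\kappa\,d\tau,\qquad I_2:=\int_0^t\kappa^2d\tau,\qquad
I_3:=\int_0^t\big(\rho^2+4(1+\kappa^2)D\big)d\tau .
$$
The three integrands are polynomials of degree at most $20$ in the variables of
weight $1$, with coefficients independent of $\theta$. The derivatives of $t$
and $y_v$ are $1$ and $v$. The derivative of each remaining variable is $\dot s$
times an affine function of the variables of weight $1$, with coefficients
affine in $\theta$. Thus differentiation never raises the weight.

Let $\mathbf m(t)$ be the vector of all monomials of weight at most $40$ in these
variables, the constant $1$ included. By the product rule,
$$
\dot{\mathbf m}=\Big(\hat A_0+\sum_{i=1}^lv_i\hat A_i\Big)\mathbf m
+\dot s\,\hat B_\theta\mathbf m ,
$$
where the matrices $\hat A_i$ and the vector $\mathbf m(0)$ depend only on $l$,
and $\hat B_\theta$ is affine in $\theta$. Since
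$$
E=I_3+8(tI_2-I_1^2)+4(1-t)(1+I_2),
$$
there is a fixed matrix $Q$ with $Q\mathbf m=(E,1)$. Our system is
$$
\left\{
\begin{aligned}
\dot\xi&=\Big(\hat A_0+\sum_{i=1}^lv_i\hat A_i\Big)\xi
+\big(u_1\hat B_\theta\xi-u_1^2\xi\big)\dot u_2, &\xi(0)&=\mathbf m(0),\\
\dot z&=Q\xi+u_1^2z\,\dot u_2, &z(0)&=0 .
\end{aligned}\right.
$$
It has the form \eqref{Lin}. If $u$ is regular and $(s,\beta)$ is the map
\eqref{areas}, its solution is
\begin{equation}\label{sol}
\xi=e^{-\beta}\mathbf m,\qquad z=e^{\beta}Z,\qquad
Z(t):=\int_0^te^{-2\beta(\tau)}\big(E(\tau),1\big)\,d\tau .
\end{equation}
From now on $\theta$ is given by Proposition \ref{PE}.

\smallskip
{\sc Step 2: proof of (i).} By \eqref{sol} and Proposition \ref{PE}(a),
$z_2\ge0$ and $z_1\ge F(v)z_2$. Since $0\le F(v)\le1$,
\begin{equation}\label{psi}
\Psi\ge F(v)z_2+|z_2-1|\ge F(v).
\end{equation}

\smallskip
{\sc Step 3: proof of (ii).} The expressions \eqref{sol} make sense for any
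continuous $(s,\beta)$ and depend continuously on it in the uniform norm. By
Lemma \ref{Larea}, and since $\eps$ is arbitrary, it is enough to find a
continuous $(s,\beta)$, vanishing at $0$, for which they satisfy the estimates
on $x$ with $2\eps$ on the right-hand sides.

Take $s$ from Proposition \ref{PE}(b). Choose $\delta\in\,]0,\eps[$ such that
$s=0$ on $[0,\delta]$ and $F(v)\le E\le F(v)+\eps$ on $[1-\delta,1]$. Let $H$
bound $|\mathbf m|$ and $|(E,1)|$ on $[0,1]$. On $[0,\delta]$ we have
$P_\theta(s)=0$, so there $|\mathbf m|\le R_0$, with $R_0$ depending only on $V$.

For large $a$ put $\eta:=e^{-4a}<\delta/2$, and let $\beta$ be the piecewise
affine function with nodes
$$
\begin{array}{c|cccccc}
t&0&\eta&1-\delta&1-\delta+\eta&1-\eta&1\\ \hline
\beta&0&2a&2a&a&a&2a+\log(1/\delta).
\end{array}
$$
Then $|\xi|\le R_0$ on $[0,\delta]$ and $|\xi|\le He^{-a}$ on $[\delta,1]$.
Outside three intervals of length $\eta$, the weight $e^{-2\beta}$ equals
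$e^{-4a}$ before time $1-\delta$ and $e^{-2a}$ after it. Hence
$$
\Big|Z(t)-e^{-2a}\int_{1-\delta}^{\max\{t,1-\delta\}}(E,1)\,d\tau\Big|
\le4He^{-4a}.
$$
Moreover $e^{\beta}\le e^{\beta(1)}=e^{2a}/\delta$. Up to an error at most
$4He^{-2a}/\delta$, we thus have $z=0$ on $[0,1-\delta]$, $|z|\le2$ on $[0,1]$,
and $|z(1)-(F(v),1)|\le\eps$. Taking $a$ large we conclude, with $R:=R_0+4$.
\end{proof}

\section{Comparison of the notions of limit solution}\label{Scomp}
For a scheme $\cN$ and a functional $F$, let
$$
F(\cN):=\lim_{k\to\infty}\ \inf_{N_k}F .
$$
For $c\in[0,1]$ let $x^c$ be the map equal to $\bar x_0$ at $t=0$, to $0$ on
$]0,1[$, and to $(0,c,1)$ at $t=1$.

\begin{corollary}\label{Cval}
Let $F$ and $\theta$ be as in Theorem \ref{Tuniv}. For every scheme $\cN$, the
minimum of $\Psi(x(1))$ over all $u$ and all $\cN$-limit solutions of
\eqref{Lin} is $c:=F(\cN)$. It is attained at $x^c$, which is a simple
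$\cN$-limit solution for $u=0$.
\end{corollary}
\begin{proof}
The lower bound follows from (i), applied to the approximating sequence for
$\tau=1$. For the rest, choose $v_k\in N_k$ with $F(v_k)\to c$ and apply (ii)
to $v_k$ with $\eps=1/(k+2)$. The trajectories converge to $x^c$ boundedly and
at every point, hence also in $L^1$.
\end{proof}

So, at a given $v$, the optimal cost is $F(v)$ for limit solutions. For extended
and weak limit solutions it is the value at $v$ of the lower semicontinuous
envelope of $F$ in the strong and in the weak topology, respectively.

\begin{theorem}\label{Tcomp}
Let $V\subset\R^l$ be compact and let $\cN=(N_k)$, $\cM=(M_k)$ be schemes. The
following are equivalent:
\begin{itemize}
\item[(a)] for every $j$, the weak closure of $M_j$ contains some $N_k$;
\item[(b)] for every system satisfying {\rm (H0), (HA)} and every $u$, each
$\cN$-limit solution is an $\cM$-limit solution, and each simple $\cN$-limit
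solution is a simple $\cM$-limit solution;
\item[(c)] for every $\theta$, each simple $\cN$-limit solution of \eqref{Lin}
for $u=0$ is an $\cM$-limit solution.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a), and choose $k_1<k_2<\cdots$ such that $N_{k_j}$ lies in the weak
closure of $M_j$. Let $(u_k,v_k)$ be an approximating sequence for an
$\cN$-limit solution. Lemma \ref{Lgr}, applied to the single input $u_{k_j}$,
gives $w_j\in M_j$ with
$$
\max_{[0,1]}\big|x[u_{k_j},w_j]-x[u_{k_j},v_{k_j}]\big|\le1/j .
$$
The sequence $(u_{k_j},w_j)$ proves (b). Clearly (b) implies (c).

Suppose that (a) fails for some $j$, and let $F$ be the indicator function of
the weak closure of $M_j$. It is weakly upper semicontinuous, $F(\cN)=0$ and
$F(\cM)=1$. By Corollary \ref{Cval}, for a suitable $\theta$ the map $x^0$ is a
simple $\cN$-limit solution for $u=0$, and is not an $\cM$-limit solution for
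any input. So (c) fails.
\end{proof}

\begin{corollary}\label{Cbang}
Let $v\in\cV$.
\begin{itemize}
\item[(i)] If $V$ has at least two points, some system \eqref{Lin} has a simple
extended limit solution for $(0,v)$ which is not a limit solution for $(0,v)$.
\item[(ii)] Let $V$ be convex. Weak and extended limit solutions for $(u,v)$
coincide, for all $u$ and all systems satisfying {\rm (H0), (HA)}, if and only
if $v(t)$ is an extreme point of $V$ for a.e.\ $t$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Changing $v$ on a small set shows that no $L^1$ ball of $\cV$ reduces to
$\{v\}$. So condition (a) fails when $\cN$ is strong and $\cM$ is frozen.

(ii) Extended limit solutions are always weak ones. Since $L^1$ balls are weakly
closed, condition (a) for the converse inclusion says that every sequence in
$\cV$ converging weakly to $v$ converges strongly. If $v(t)$ is extreme a.e.,
this is Visintin's theorem \cite{Vis}. Otherwise, by measurable selection, there
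is $h\ne0$ in $L^1$ with $v\pm h\in\cV$, and $v+h\operatorname{sign}\sin(kt)$
converges to $v$ weakly but not strongly.
\end{proof}

\begin{example}\label{Ex2}
Let $V=[-1,1]$ and
$$
F(w):=\inf\big(\{\alpha\in[0,1]:\ [w]_\alpha>1\}\cup\{1\}\big).
$$
For $c\le1$ the set $\{F<c\}=\bigcup_{0\le\alpha<c}\{w:[w]_\alpha>1\}$ is weakly
open, so Theorem \ref{Tuniv} applies. Let $\cN$ be the $C^{0,\sigma}$ scheme at
$v=0$. If $w\in N_k$ and $\alpha\le\sigma$, then $[w]_\alpha\le[w]_\sigma\le1$.
Hence $F\ge\sigma$ on $N_k$. If $\sigma<\sigma'<\alpha\le1$, then for large $j$
the control $w(t)=j^{-\sigma'}\sin(jt)$ lies in $N_k$ and has $[w]_\alpha>1$.
Therefore $F(\cN)=\sigma$.

Following \cite[Example~2]{MS}, add to \eqref{Lin} the equation
$\dot x_{n+1}=|v|$ with $x_{n+1}(0)=0$, and the constraint $x_{n+1}(1)=0$, which
forces $v=0$. By Corollary \ref{Cval}, the resulting Mayer problem with cost
$\Psi$ has {\it minimum exactly $\sigma$ over $C^{0,\sigma}$ limit solutions,
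for every $\sigma\in[0,1]$}.
\end{example}

\section{Further extensions}\label{Sfur}
We first remove hypothesis (HA).

\begin{theorem}\label{Tgen}
Let $V$ be compact and let $\cN$, $\cM$ be schemes. Every $\cN$-limit solution
is an $\cM$-limit solution, for all $u$ and all systems satisfying {\rm (H0)},
if and only if the $L^1$ closure of each $M_j$ contains some $N_k$.
\end{theorem}
\begin{proof}
For a fixed regular $u$, the map $v\mapsto x[u,v]$ is continuous from $L^1$ to
the uniform norm, by Gronwall's Lemma and dominated convergence. Sufficiency
then follows as in Theorem \ref{Tcomp}.

For necessity, let $\iota(a):=(a,|a|^2)$. Weak convergence of $\iota(v_k)$ to
$\iota(v)$ gives weak convergence of $v_k$ together with convergence of the
$L^2$ norms, hence strong convergence. Thus $\iota$ induces a homeomorphism from
$\cV$, with the $L^1$ topology, onto $L^1([0,1],\iota(V))$, with the weak
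topology. Apply Theorem \ref{Tcomp} to the compact set $\iota(V)\subset\R^{l+1}$
and to the schemes $(\iota(N_k))$, $(\iota(M_k))$. If the condition fails, we
obtain a separating system which is linear in $x$ and quadratic in $v$.
\end{proof}

Theorem \ref{Tuniv} gives no local bound on the variation of the inputs. With
smooth data depending on $F$, the blow-up of the variation can be confined to
the final time.

\begin{theorem}\label{Tloc}
Let $V\subset\R^l$ be compact and let $F:\cV\to[0,1]$ be weakly upper
semicontinuous. There is a $C^\infty$ system in $\R^{l+6}$, satisfying
{\rm (H0), (HA)}, such that for every scheme $\cN$ the minimum of $\Psi(x(1))$
over $\cN$-limit solutions is $F(\cN)$. It is attained at a simple $\cN$-limit
solution for $u=0$ whose approximating inputs satisfy $\Var_{[0,t]}(u_k)\to0$
for every $t<1$.
\end{theorem}
\begin{proof}
We use the tests and the tubes $\cT_k$ from the proof of Proposition \ref{PE}.
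Let $\phi:\R^{2+l}\to[0,1]$ be smooth and vanish exactly on the closed set
$(\{0\}\times\R^{1+l})\cup\bigcup_k(\{1/k\}\times\cT_k)$. With zero initial data,
consider
$$
\dot y=v,\qquad\dot p_0=1,\qquad\dot p_1=u_1,\qquad\dot p_2=u_1^2,\qquad
\dot p_3=\phi(u_1,p_0,y).
$$

Let $e_k:=(1,1/k,1/k^2,0)$. There is a ball $W_k$ centered at $e_k$ such that
$d(v,w_k)\le2r_k$ whenever a regular trajectory has $p(t)\in W_k$ for some $t$.
Otherwise there would be regular controls $(u^j,v^j)$ and times $t_j$ with
$p^j(t_j)\to e_k$ and $d(v^j,w_k)>2r_k$. Then $t_j\to1$ and
$\int_0^{t_j}(u_1^j-1/k)^2dt\to0$. Along a subsequence, $u_1^j\to1/k$ a.e.\ and
$y_{v^j}$ converges uniformly to some $y$. From $p_3^j(t_j)\to0$ we get
$\phi(1/k,t,y(t))=0$ a.e., that is $|y-y_{w_k}|\le r_k$, a contradiction.

Choose pairwise disjoint open intervals $O_k\ni1/k$, and shrink $W_k$ so that
$p_0>1/2$ and $p_1/p_0\in O_k$ on it. Let $\chi_k\ge0$ be smooth, supported in
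$W_k$ and positive at $e_k$, with $(1+c_k)\|\chi_k\|_{C^k}\le2^{-k}$. We complete
the system with
$$
\dot z=\sum_k\chi_k(p)\,(c_k,1)+u_1z\,\dot u_2,\qquad z(0)=0 .
$$
By \eqref{test}, every index $k$ which contributes along a regular trajectory
has $c_k\ge F(v)$. So $z_2\ge0$, $z_1\ge F(v)z_2$, and \eqref{psi} holds. This
gives the lower bound $F(\cN)$.

Now fix $v$ and $\eps\in\,]0,1]$, and take a test satisfying \eqref{good} with
index $k>1/\eps$. For small $\delta\in\,]0,\eps[$ and $\mu\ge0$ let
$$
u(t):=\frac1k\begin{cases}
\big(\min\{t/\delta,1\},\,0\big),&t\le1-\delta,\\
\big(\cos\mu(t-1+\delta),\,\sin\mu(t-1+\delta)\big),&t\ge1-\delta .
\end{cases}
$$
For $t\ge1/2$ we have $|p_1(t)/t-1/k|\le6\delta$, and $p(1-\delta)\to e_k$ as
$\delta\to0$. So for $\delta$ small, independently of $\mu$, the trajectory meets
no $W_j$ with $j\ne k$, and $z_2(1-\delta)>0$. Then $z=z_2\,(c_k,1)$, and $z_2$ is
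nondecreasing because $u_1\dot u_2\ge0$. The value $z_2(1)$ is continuous in
$\mu$, is less than $1$ for $\mu=0$, and diverges as $\mu\to\infty$. Choose $\mu$
with $z_2(1)=1$.

For this input $|u|,|p_1|,p_2\le\eps$, $p_3\le2\eps$ and $|z|\le3$ on $[0,1]$,
and $|z(1)-(F(v),1)|\le\eps$. On $[0,1-\delta]$ we have $|z|\le2^{-k}$, and the
variation of $u$ is $1/k$. Apply the construction to controls $v_i\in N_i$ with
$F(v_i)\to F(\cN)$, taking $\eps=1/i$, and extract a subsequence along which
$y_{v_i}$ converges uniformly. The trajectories converge boundedly and at every
point to the required solution.
\end{proof}

Taking for $F$ an indicator function, as in the proof of Theorem \ref{Tcomp}, we
see that every failure of condition (a) is witnessed by inputs with equibounded
variation on each $[0,t]$, $t<1$. In particular, if $V$ is not a singleton, there
is no control $v$ for which the condition at the final time
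\cite[Def.~4.2(ii)]{MS} can be dropped from the BV$_{loc}$ equivalence on the
closed interval in \cite[Thm.~4.3]{MS}.

\end{document}
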